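# Idealized Online Reflow Can Forget the Data at Every Real-Data Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflow straightens a rectified flow by retraining it on noise–sample pairs that the flow itself produces. To limit the resulting model collapse without storing pairs, Zhu et al. (2024) proposed Online Real-data Augmented (ORA) Reflow, which mixes in inverted real samples and regenerates all pairs at every gradient step. We show that this regeneration is itself a cause of collapse. We assume exact pretraining, population losses, exact ODE solutions and no injected noise, so that offline Reflow reproduces the data exactly.

For functional gradient descent in the $L^2$ norm of the current training inputs, we prove three results, each for every schedule of the real-data ratio. First, with uniformly sampled times, there are smooth one-dimensional data on which the total variation error becomes and stays arbitrarily close to 1, at every step size up to $1/2$. Second, on one-dimensional Gaussian location mixtures and for a regular time density $\rho$, the sampler forgets everything about the data except possibly its location when $\int dt/\rho=\infty$. It collapses to a point for $\rho\propto t^\kappa$ exactly when $\kappa\ge1$, and to a Gaussian of data-independent variance for logit-normal $\rho$. Third, no regular time density has worst-case total variation error below 1 over all dimensions. Ordinary gradient flow on time-dependent linear networks is also biased on Gaussian data, by an amount that real data does not change.

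## 1 Introduction

Generative models that are trained on their own outputs tend to degrade, a phenomenon known as *model collapse* (Shumailov et al., 2023; Alemohammad et al., 2023). Rectified flow trains in this way on purpose. Its Reflow procedure fits a new velocity field to the straight segments joining each noise vector to the sample generated from it (Liu et al., 2022).

Zhu et al. (2024) connected these two subjects. They proved that training noise makes a recursively trained linear denoising autoencoder collapse. They then proposed Real-data Augmented (RA) Reflow, which adds pairs obtained by running the ODE backward from real samples. Their best results come from the online versions of this method, in which every mini-batch is generated by the current network. The evidence for the online versions is experimental.

Offline Reflow has a basic guarantee: if each round is fitted and solved exactly, the generated distribution never changes. Its degradation is therefore attributed to errors in fitting or solving. This suggests a question about the online method: *Once all these errors are removed, does ORA Reflow preserve the data, and if it does not, can more real data or a smaller step repair it?*

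**Contribution.** We answer both parts negatively in two models of training. The first three results below concern functional gradient descent (Definition 3.1). All four hold for every schedule of the real-data ratio.

- **Loss of fine structure.** With uniform times, as in the original algorithm, we construct smooth densities on $\mathbb R$ that are almost singular to the noise. After $O(1/\eta)$ steps of size $\eta\le1/2$, the sampler is permanently close to the identity in $C^1$, so it outputs almost pure noise (Theorem 4.2).
- **A sharp criterion for forgetting.** For one-dimensional Gaussian location mixtures and regular $\rho$ with $\int dt/\rho=\infty$, the derivative of the sampler tends uniformly to a constant in $[0,\infty]$ that depends only on $\rho$. If the integral is finite, the derivative stays bounded away from $0$ and $\infty$ (Theorem 4.3).
- **No regular time density is safe.** The uniform density is the only regular one that preserves all Gaussians. Hence every regular density has worst-case total variation error 1 (Theorem 5.1).
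- **Bias under ordinary gradient flow.** For time-dependent linear networks and Gaussian data with covariance below the identity, every principal standard deviation $s\le0.1$ is inflated by at least 9% (Theorem 5.2).

| Training | Time density | Data | Long-run output |
|---|---|---|---|
| Offline, exact fit | any positive | all data below | the data |
| Online, functional gradient | uniform | finely structured | almost the input noise |
| Online, functional gradient | $\propto t^\kappa$, $\kappa\ge1$ | 1-D Gaussian mixtures | variance $0$ |
| Online, functional gradient | logit-normal, location $\mu$ | 1-D Gaussian mixtures | $\mathcal N(0,e^{-2\mu})$, up to a shift |
| Online, linear gradient flow | uniform | $\mathcal N(0,s^2)$, $s\le0.1$ | standard deviation $\ge1.09s$ |

*Table 1. Reflow without estimation or solver error. No entry depends on the real-data ratio.*

## 2 Related Work

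### 2.1 Collapse under Recursive Training

Mixing in real data can stabilize likelihood-based retraining (Bertrand et al., 2023). For recursively retrained diffusion models, Khelifa et al. (2026) identify a limiting distribution with reduced high-frequency content. For Reflow, Proposition 4.4 of Zhu et al. (2024) asserts that the output tends to a constant, and supports this by analogy with their autoencoder theorem. Inverted real pairs are also used by B. Kim et al. (2024) and S. S. Kim et al. (2025). Wang et al. (2026) show that two imperfect students with the same trajectory loss can have different marginals. In our setting, every regression problem along the way has a zero-loss solution, and the damage comes from moving the target while approaching it.

### 2.2 Online Training of Flows and Bridges

The closest theoretical work is De Bortoli et al. (2024), from which we take the idea of modelling online training by functional gradient steps. For Schrödinger bridges with positive noise, they prove that an online scheme preserves both marginals and converges. Their gradient is taken with respect to a reference measure that retains the laws of all earlier training pairs. We use the law of the current pairs, since ORA Reflow stores none, so the two results are compatible. They also study the accumulation of approximation errors in a Gaussian model, whereas we introduce no such errors.

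A recent study of diffusion reinforcement learning (arXiv:2612.26994) notes that on-policy regression with freshly drawn noise moves the velocity field even under a constant reward. Non-uniform time densities are common: Esser et al. (2024) use logit-normal times for pretraining, and Lee et al. (2024) use U-shaped times for offline Reflow. We know of no earlier lower bound for error-free online Reflow.

Our proofs adapt three classical tools: integration by parts away from a stationary point, the renewal argument of Erdős, Feller and Pollard (1949), and the $L^1$ estimate for monotone conservative schemes of Crandall and Tartar (1980).

## 3 Preliminaries

### 3.1 Flow Matching

Let $\gamma$ denote the standard Gaussian law and its density, and let $p$ be the data law. For a pair $(Z,X)$ put $X_t=(1-t)Z+tX$, so that $t=0$ is the noise end. The exact pretrained field is
$$v_0(t,x)=\mathbb E[X-Z\mid X_t=x],\qquad (Z,X)\sim\gamma\otimes p .$$
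For a field $v_k$, let $T_k$ be the time-one map of $\dot x=v_k(t,x)$, and let $q_k=(T_k)_\#\gamma$ be the generated law. When the ODE for $v_0$ has unique solutions, as it does for all our data, $q_0=p$ (Liu et al., 2022).

We use the functions
$$\sigma_s(t)=\sqrt{(1-t)^2+t^2s^2},\qquad b_s=\frac{\sigma_s'}{\sigma_s},\qquad \beta_u(t)=\frac{e^u-1}{1-t+te^u}.$$
The pretrained field for $\mathcal N(0,s^2)$ is $b_s(t)x$, and the straight field of $z\mapsto e^uz$ is $\beta_u(t)x$. For each $t\in[0,1]$, $\beta_u(t)$ is strictly increasing in $u$, and
$$\beta_0=0,\qquad \int_0^1\beta_u\,dt=u. \tag{1}$$

### 3.2 Online Real-data Augmented Reflow

At step $k$, a training pair is $(z,T_kz)$ with $z\sim\gamma$ with probability $\lambda_k$. Otherwise it is $(T_k^{-1}x,x)$ with $x\sim p$. The schedule $\lambda_k\in[0,1]$ is arbitrary throughout.

Times are drawn from a *time density* $\rho$, meaning a probability density that is bounded, continuous and positive on $(0,1)$. The loss and its minimizer are
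$$\mathcal L_k(v)=\tfrac12\int_0^1\rho(t)\,\mathbb E\|v(t,X_t)-(X-Z)\|^2dt,\qquad V_k(t,x)=\mathbb E[X-Z\mid X_t=x],$$
where the expectations are over the current pairs. The gradient of $\mathcal L_k$ in $L^2(dt\otimes\mathrm{Law}(X_t))$ is $\rho\,(v-V_k)$.

**Definition 3.1 (Idealized ORA Reflow).** Fix $\eta>0$ with $\eta\sup\rho<1$. Start from the exact field $v_0$ and set
$$v_{k+1}(t,x)=v_k(t,x)-\eta\rho(t)\big(v_k(t,x)-V_k(t,x)\big), \tag{2}$$
using the continuous version of $V_k$.

Algorithm 2 of Zhu et al. (2024) has $\rho\equiv1$. Replacing $\eta\rho$ by $1$ in (2) gives offline RA Reflow with exact fits.

## 4 Theoretical Analysis of Online Reflow

### 4.1 Real and Synthetic Pairs

We work on $\mathbb R$. For product data on $\mathbb R^d$, the iteration acts on each coordinate separately.

> **Lemma 4.1.** Suppose that $p$ has full support, $T_k$ is $C^1$, and $\log T_k'$ is bounded. Let $L_t=(1-t)\,\mathrm{id}+tT_k$. For every $\lambda_k$,
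> $$V_k(t,L_tz)=T_kz-z,\qquad \partial_xV_k(t,L_tz)=\beta_{\log T_k'(z)}(t),\qquad \partial_tV_k+V_k\,\partial_xV_k=0 .$$

Real and synthetic pairs lie on the same graph, so they request the same field. The flow of $V_k$ is $L_t$, and hence offline Reflow has $T_k=T_0$ and $q_k=p$ for all $k$.

The online update instead averages $v_k$ and $V_k$. These two fields have the same time-one map, but their average need not have it.

### 4.2 Uniform Times Erase Fine Structure

Let $\chi:\mathbb R\to[0,1]$ be smooth with compact support in $\mathbb R\setminus\{0\}$. Let $g$ be smooth and 1-periodic, with mean zero and $\min g>-1$. Consider data with detail at scale $h$:
$$p_h(x)\propto\gamma(x)\big(1+\chi(x)g(x/h)\big).$$
Periodic averaging gives
$$\lim_{h\to0}\mathrm{TV}(p_h,\gamma)=\int\chi\,d\gamma\cdot\tfrac12\int_0^1|g|. \tag{3}$$
This is as close to 1 as we wish if $\chi=1$ on most of the Gaussian mass and $1+g$ is a narrow spike.

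> **Theorem 4.2.** There is $C=C(\chi,g)$ with the following property. For $p=p_h$, $\rho\equiv1$, and all $h\in(0,\frac12]$, $\eta\in(0,1)$ and $k\ge0$, iteration (2) satisfies $\|T_k-\mathrm{id}\|_\infty\le Ch$ and
> $$\|\log T_k'\|_\infty+\mathrm{TV}(q_k,\gamma)\le C\Big((1-\eta)^k+\frac{h^{1/3}\log(1/h)}{1-\eta}\Big).$$

The detail thus disappears as fast as the weight $(1-\eta)^k$ of the pretrained field, down to a floor that vanishes with $h$. It never returns. A smaller step only slows the process.

The reason is that training writes the detail along straight segments, while sampling follows trajectories that are still curved. These trajectories cross many segments and average the detail away. When they finally become straight, almost no detail is left to copy. The proof is in Appendix A.2.

**Remark (Choice of metric).** The same theorem gives $W_2(q_k,p_h)\le2Ch$. This failure is therefore compatible with good scores in metrics that ignore small scales.

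### 4.3 When Does the Sampler Forget the Data?

Non-uniform times can destroy large-scale structure as well. Define
$$m_0(y)=\mathrm{Leb}\{t<\tfrac12:\rho(t)<y\},\qquad m_1(y)=\mathrm{Leb}\{t>\tfrac12:\rho(t)<y\}.$$
If $\int dt/\rho=\infty$, then $m_0(y)+m_1(y)>0$ for all $y>0$. Call $\rho$ *regular* if $\int dt/\rho<\infty$ or if the limit
$$\theta=\lim_{y\downarrow0}\sqrt{m_1(y)/m_0(y)}\in[0,\infty]$$
exists. Bounded Beta densities, logit-normal densities and symmetric time densities are all regular.

> **Theorem 4.3.** Let $p=\nu*\mathcal N(0,s^2)$ on $\mathbb R$, where $\nu$ is a compactly supported probability measure and $s>0$. Run (2) with a regular $\rho$.
>
> (a) If $\int_0^1dt/\rho<\infty$, then $\sup_k\|\log T_k'\|_\infty<\infty$. If also $p=\mathcal N(0,s^2)$, then $T_kz=e^{u_k}z$, and $u_k$ converges to the unique solution $u$ of
> $$\int_0^1\frac{b_s(t)-\beta_u(t)}{\rho(t)}\,dt=0. \tag{4}$$
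>
> (b) If $\int_0^1dt/\rho=\infty$, then $T_k'\to\theta$ uniformly on $\mathbb R$.

In case (b) with $\theta<\infty$, the Lipschitz constant of $T_k-\theta\,\mathrm{id}$ tends to zero. The centered generated law therefore tends to $\mathcal N(0,\theta^2)$ in $W_2$. This limit does not depend on the modes or scale of the data, on the step size, or on the real-data ratio.

> **Corollary 4.4.** Let $p$ be as in Theorem 4.3.
>
> (i) For $\rho(t)=(\kappa+1)t^\kappa$ with $\kappa\ge0$, $\mathrm{Var}(q_k)\to0$ if and only if $\kappa\ge1$. In that case, if $p$ is symmetric about its mean, $T_kz$ converges to this mean for every $z$.
>
> (ii) If $\log\frac t{1-t}\sim\mathcal N(\mu,\varsigma^2)$ under $\rho$, then $T_k'\to e^{-\mu}$ uniformly.

Part (i) gives a nonlinear setting in which the constant output asserted by Zhu et al. provably occurs, and it occurs even if every pair contains a real sample. The explanation lies at $t=0$, where the pretrained field points at the data mean. When early times are trained rarely enough, the rest of each trajectory straightens along this initial direction before the direction is corrected. The proofs are in Appendix A.3.

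## 5 Limits on Mitigating the Collapse

### 5.1 Changing the Time Density

Uniform times fail on fine structure, and times that neglect an endpoint fail on Gaussian mixtures. No other regular choice succeeds either.

> **Theorem 5.1.** Let $\rho$ be regular and consider iteration (2).
>
> (a) We have $q_k\to p$ for all centered nondegenerate Gaussians $p$ on $\mathbb R$ if and only if $\rho\equiv1$.
>
> (b) For each $\delta>0$ there are a dimension $d$ and a smooth positive density $p$ on $\mathbb R^d$ such that
> $$\liminf_{k\to\infty}\mathrm{TV}(q_k,p)\ge1-\delta$$
> for all $0<\eta\le1/(2\sup\rho)$ and all schedules $(\lambda_k)$. For $\rho\equiv1$ one can take $d=1$.

### 5.2 Using Ordinary Gradient Descent

Definition 3.1 rescales the gradient by the density of the inputs. A bias is also present without this rescaling. Take a linear network $v(t,x)=B(t)x$ with a separate matrix for each time, use uniform times, and run gradient flow:
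$$\partial_\tau B(t)=-\mathbb E\big[(B(t)X_t-(X-Z))X_t^\top\big]. \tag{5}$$
The pairs come from the current network, with any measurable schedule $\lambda(\tau)\in[0,1]$.

> **Theorem 5.2.** Let $p=\mathcal N(0,\Sigma)$ with $0\prec\Sigma\prec I$, and start (5) at the exact pretrained field. Along an eigenvector of $\Sigma$ with eigenvalue $s^2$, the generated standard deviation increases strictly from $s$ to a limit $a_\infty(s)\le1$ that does not depend on $\lambda(\cdot)$. If $s\le0.1$, then $a_\infty(s)\ge1.09\,s$.

In this model, real data changes only the speed at which the error develops.

### 5.3 Refreshing Less Often

Suppose that times are uniform and that all pairs are regenerated once every $n$ steps of size $\eta\le\frac12$. The successive teachers then follow (2) with $1-\eta$ replaced by $(1-\eta)^n$.

If $n\le\log(1/h)/(8\eta)$, then $(1-\eta)^n\ge h^{1/4}$, and Theorem 4.2 gives
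$$\limsup_k\mathrm{TV}(q_k,\gamma)\le Ch^{1/12}\log(1/h).$$
Retaining the detail of $p_h$ as $h\to0$ therefore requires freezing the teacher for $\Omega(\eta^{-1}\log(1/h))$ steps at a time.

## 6 Conclusion

Exact offline Reflow preserves the data distribution, but its online counterpart need not. In the models studied here, inverted real pairs and small steps do not restore the guarantee. Under functional gradient descent, no regular time density restores it either.

The results concern population dynamics on one-dimensional, product and Gaussian data. They do not cover deep networks that share parameters across times, or a stochastic reverse pass. Theorem 4.3 gives no rate, and we do not claim that the exponent $1/3$ in Theorem 4.2 is optimal.

## References

- Alemohammad, S., et al. (2023). Self-consuming generative models go MAD. arXiv:2307.01850.
- Bertrand, Q., et al. (2023). On the stability of iterative retraining of generative models on their own data. arXiv:2310.00429.
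- Crandall, M. G., and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. AMS* 78.
- De Bortoli, V., Korshunova, I., Mnih, A., and Doucet, A. (2024). Schrödinger bridge flow for unpaired data translation. arXiv:2409.09347.
- Erdős, P., Feller, W., and Pollard, H. (1949). A property of power series with positive coefficients. *Bull. AMS* 55.
- Esser, P., et al. (2024). Scaling rectified flow transformers for high-resolution image synthesis. arXiv:2403.03206.
- Khelifa, N. B., Turner, R. E., and Venkataramanan, R. (2026). Recursively trained diffusion models: limiting collapse distribution and spectral characterization. arXiv:2606.13796.
- Kim, B., et al. (2024). Simple ReFlow: improved techniques for fast flow models. arXiv:2410.07815.
- Kim, S. S., et al. (2025). Balanced conic rectified flow. arXiv:2510.25229.
- Lee, S., Lin, Z., and Fanti, G. (2024). Improving the training of rectified flows. arXiv:2405.20320.
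- Liu, X., Gong, C., and Liu, Q. (2022). Flow straight and fast. arXiv:2209.03003.
- Shumailov, I., et al. (2023). The curse of recursion. arXiv:2305.17493.
- *Supercharging visual generation: observations, insights, and recipes for scaling diffusion reinforcement learning* (2026). arXiv:2612.26994.
- Wang, C., Yun, P., Xie, P., and Deng, K. (2026). Beyond trajectory matching: Reflow with marginal distribution alignment. arXiv:2606.29287.
- Zhu, H., Wang, F., Ding, T., Qu, Q., and Zhu, Z. (2024). Analyzing and mitigating model collapse in rectified flow models. arXiv:2412.08175.

# Appendix

## A Proofs

Integrals without limits are over $t\in[0,1]$. We write $y_\pm=\max(\pm y,0)$.

### A.1 Proof of Lemma 4.1

The map $L_t$ is a $C^1$ diffeomorphism. Both kinds of pair satisfy $X=T_kZ$, so $X_t=L_tZ$ determines $X-Z$. This gives the first identity. Since $X_t$ has full support, it defines the only continuous version of $V_k$. Differentiating it in $z$ and in $t$ gives the other two identities. ∎

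**Well-posedness.** Suppose that $v_k$ is $C^1$ in $x$, and that $v_k(t,0)$ and $\partial_xv_k$ are bounded. Then $T_k$ is $C^1$, and the trajectory $\phi$ starting at $z$ satisfies
$$\log T_k'(z)=\int\partial_xv_k(t,\phi(t))\,dt. \tag{6}$$
Lemma 4.1 shows that $v_{k+1}$ has the same properties. They hold for $v_0$ by the formulas below, so (2) is well defined for all our data.

For product data, $v_0$ acts coordinatewise. The same argument then shows inductively that $T_k$, $V_k$ and $v_{k+1}$ do too.

### A.2 Proof of Theorem 4.2

In this subsection, constants depend only on $\chi$ and $g$. Write $\sigma=\sigma_1\in[2^{-1/2},1]$ and $b=b_1=(2t-1)/\sigma^2$. Choose $r_0>0$ with $\chi=0$ on $[-4r_0,4r_0]$.

> **Lemma A.1.** The pretrained field of $p_h$ is $v_0=b(t)x+w(t,x)$, where $\int\sup_x|w|\,dt\le Ch$. The function $\omega(r)=\int\sup_{|x|\le r}|\partial_xw|\,dt$ satisfies $\omega(\infty)\le C$ and $\omega(r_0)\le Ch$.

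*Proof.* For standard Gaussian data, $X$ given $X_t=x$ has law $\mathcal N(m,\varsigma^2)$, where $m=tx/\sigma^2$ and $\varsigma=(1-t)/\sigma\le1$. For $p_h$, this posterior is tilted by $1+\chi(y)g(y/h)$. Let $\varphi_\varsigma$ be the density of $\mathcal N(0,\varsigma^2)$ and set
$$P(t,m)=1+\int_{\mathbb R}\chi(y)g(y/h)\varphi_\varsigma(y-m)\,dy\ \ge\ 1+\min g>0 .$$
The posterior mean is $m+\varsigma^2\partial_m\log P$. Since $v_0=(\mathbb E[X\mid X_t=x]-x)/(1-t)$, we obtain
$$w=\frac{1-t}{\sigma^2}\,\partial_m\log P,\qquad \partial_xw=\frac{t(1-t)}{\sigma^4}\,\partial_m^2\log P .$$

Let $j\in\{1,2\}$. Moving the derivatives onto $\chi(y)g(y/h)$ gives $|\partial_m^jP|\le Ch^{-j}$. Since $g$ has mean zero, it has bounded periodic antiderivatives of every order. Integrating by parts twice in the other direction therefore gives $|\partial_m^jP|\le Ch^2\varsigma^{-j-2}$. Together these yield $|\partial_m^jP|\le Ch^2(1-t+h)^{-j-2}$, and hence
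$$|w|\le\frac{Ch^2}{(1-t+h)^2},\qquad|\partial_xw|\le\frac{Ch^2}{(1-t+h)^3}.$$
Integration in $t$ proves the first two bounds.

If $|x|\le r_0$, then $|m|\le2r_0$, so $|y-m|\ge2r_0$ on the support of $\chi$. At that distance the first three derivatives of $\varphi_\varsigma$ are bounded uniformly in $\varsigma$. One integration by parts gives $|\partial_m^jP|\le Ch$, which proves $\omega(r_0)\le Ch$. ∎

Put $\varepsilon_k=(1-\eta)^k$, so that $\sum_{i\ge j}\eta\varepsilon_i=\varepsilon_j$. Iteration (2) becomes
$$v_k=\varepsilon_k(bx+w)+W_k,\qquad W_0=0,\qquad W_{k+1}=(1-\eta)W_k+\eta V_k .$$
Let $\phi$ be the trajectory of $v_k$ starting at $z$.

**Step 1: displacements stay small.** We have
$$(\sigma^{-\varepsilon_k}\phi)'=\sigma^{-\varepsilon_k}(\varepsilon_kw+W_k)(t,\phi),\qquad 1\le\sigma^{-\varepsilon_k}\le1+\varepsilon_k .$$
By Lemma A.1,
$$|\phi(t)-\sigma(t)^{\varepsilon_k}z|\le(1+\varepsilon_k)\big(Ch\varepsilon_k+\|W_k\|_\infty\big).$$
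At $t=1$ this bounds $\|T_k-\mathrm{id}\|_\infty=\|V_k\|_\infty$. It follows that
$$\|W_{k+1}\|_\infty\le(1+\eta\varepsilon_k)\|W_k\|_\infty+2Ch\eta\varepsilon_k .$$
Since $\sum_k\eta\varepsilon_k=1$, there is $C_1$ such that, for all $k$, $t$ and $z$,
$$\|W_k\|_\infty,\quad\|V_k\|_\infty,\quad\|T_k-\mathrm{id}\|_\infty,\quad|\phi(t)-\sigma(t)^{\varepsilon_k}z|\ \le\ C_1h. \tag{7}$$
In particular, $|\phi(t)|\le|z|+C_1h$ and $|L_t^{-1}x|\le|x|+C_1h$.

**Step 2: lost slope is not regained.** Fix a sign, and define
$$A_k(r)=\int\sup_{|x|\le r}(\partial_xW_k)_\pm\,dt,\qquad S_k(r)=\sup_{|z|\le r}(\log T_k'(z))_\pm .$$
All bounds below hold for both signs. From (6) and $\int b=0$,
$$S_k(r)\le\varepsilon_k\,\omega(r+C_1h)+A_k(r+C_1h). \tag{8}$$
For $|x|\le r$, Lemma 4.1 gives $(\partial_xV_k)_\pm\le|\beta_{\pm S_k(r+C_1h)}(t)|$. By (1),
$$A_{k+1}(r)\le(1-\eta)A_k(r)+\eta S_k(r+C_1h). \tag{9}$$
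With $r=\infty$, these inequalities give $A_{k+1}(\infty)\le A_k(\infty)+C\eta\varepsilon_k$. Hence
$$S_k(\infty)\le A_j(\infty)+C\varepsilon_j\qquad\text{for all }k\ge j. \tag{10}$$
Taking $j=0$ shows that $\|\log T_k'\|_\infty\le C$, and so $\|\partial_xV_k\|_\infty\le C$, for all $k$.

**Step 3: points near the origin.** Let $D(r)=h+(r-r_0/2)_+$. Lemma A.1 gives $\omega\le C_2D$ for some $C_2$. With $\Delta=2C_1h$, we claim that
$$A_k(r)\le C_2\big[(1-\varepsilon_k)D(r)+k\eta\Delta\big]\qquad\text{for all }r\ge0 .$$
This holds for $k=0$. If it holds for $k$, then (8) and $D(r+\Delta)\le D(r)+\Delta$ give
$$S_k(r+C_1h)\le C_2\big[D(r)+\Delta+k\eta\Delta\big].$$
Substituting in (9), and using $(1-\eta)(1-\varepsilon_k)+\eta=1-\varepsilon_{k+1}$, proves the claim for $k+1$. Since $k\eta\le\log(1/\varepsilon_k)$, we conclude that
$$S_k(r_0/2)\le Ch(1+k\eta)\le C\sqrt{h/\varepsilon_k}. \tag{11}$$

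**Step 4: averaging away from the origin.** Let $|z|\ge r_0/2$ and $j<k$. Put $U(t)=V_j(t,\phi(t))$, where $\phi$ is still the trajectory of $v_k$. The last identity of Lemma 4.1 gives
$$U'=(v_k-V_j)\,\partial_xV_j$$
along $\phi$. By (7) and Lemma A.1,
$$(v_k-V_j)(t,\phi(t))=\varepsilon_kz\,\xi(t)+e(t),\qquad \xi=(2t-1)\sigma^{\varepsilon_k-2},\qquad\int|e|\,dt\le Ch .$$
For $t\ne\frac12$ it follows that
$$\partial_xV_j(t,\phi(t))=\frac{U'-e\,\partial_xV_j}{\varepsilon_kz\,\xi}.$$

We have $|\xi|\ge|2t-1|$ and $|\xi'|\le C$. On the set $|t-\frac12|\ge\delta$, both $\sup|1/\xi|$ and $\int|(1/\xi)'|$ are therefore at most $C/\delta$. On this set, integrate $U'/\xi$ by parts and use $|U|\le C_1h$. On its complement, use $|\partial_xV_j|\le C$. The result is
$$\Big|\int\partial_xV_j(t,\phi(t))\,dt\Big|\le C\delta+\frac{Ch}{\varepsilon_k\delta},$$
which also holds trivially for $\delta\ge\frac12$. Take $\delta=\sqrt{h/\varepsilon_k}$.

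The field $W_k$ is a combination of the $V_j$, $j<k$, with nonnegative weights of sum at most 1. Combining the last bound with (6), $\omega(\infty)\le C$ and (11), we obtain
$$S_k(\infty)\le C\big(\varepsilon_k+\sqrt{h/\varepsilon_k}\big). \tag{12}$$

**Step 5: all later steps.** Let $K$ be the first index with $\varepsilon_K\le h^{1/3}$. For $k<K$, (12) gives $S_k(\infty)\le C(\varepsilon_k+h^{1/3})$. Also $K\eta\le C\log(1/h)$ and $\varepsilon_{K-1}\le h^{1/3}/(1-\eta)$. Iterating (9),
$$A_K(\infty)\le\sum_{j<K}\eta(1-\eta)^{K-1-j}S_j(\infty)\le C\big(K\eta\,\varepsilon_{K-1}+h^{1/3}\big)\le\frac{Ch^{1/3}\log(1/h)}{1-\eta}.$$
Inequality (10) with $j=K$ extends this bound to $S_k(\infty)$ for every $k\ge K$. This proves the estimate on $\log T_k'$.

Finally, changing variables gives
$$\mathrm{TV}(q_k,\gamma)=\tfrac12\int_{\mathbb R}|\gamma(z)-\gamma(T_kz)T_k'(z)|\,dz\le C\big(\|T_k-\mathrm{id}\|_\infty+\|\log T_k'\|_\infty\big),$$
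where we used that both norms are bounded by a constant. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

**Reduction to a scalar recursion.** Write $X=Y+sN$, with $Y\sim\nu$ and $N\sim\gamma$ independent. Gaussian conditioning gives $\mathbb E[sN-Z\mid Y,X_t]=b_s(t)(X_t-tY)$. Since $1-tb_s=(1-t)/\sigma_s^2$,
$$v_0=b_sx+\frac{1-t}{\sigma_s^2}\,\mathbb E[Y\mid X_t=x],\qquad \partial_xv_0=b_s+\frac{t(1-t)}{\sigma_s^4}\,\mathrm{Var}(Y\mid X_t=x).$$
If $|Y|\le R$, then $\partial_xv_0$ lies between
$$c_0^-=b_s\qquad\text{and}\qquad c_0^+=b_s+R^2t(1-t)/\sigma_s^4 .$$
Both functions are continuous on $[0,1]$, equal $-1$ at $t=0$, and equal $1$ at $t=1$.

Put $\eta_t=\eta\rho(t)\in(0,1)$. Starting from either function, define
$$c_{k+1}=(1-\eta_t)c_k+\eta_t\beta_{u_k},\qquad u_k=\int c_k\,dt. \tag{13}$$
By (6), Lemma 4.1 and the monotonicity of $\beta_u$ in $u$, induction gives
$$c_k^-(t)\le\partial_xv_k(t,x)\le c_k^+(t),\qquad u_k^-\le\log T_k'\le u_k^+. \tag{14}$$
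For $p=\mathcal N(0,s^2)$ we can take $R=0$, and then $v_k=c_kx$ and $T_kz=e^{u_k}z$. It remains to analyze (13) for a continuous $c_0$ with $c_0(0)=-1$ and $c_0(1)=1$.

**A renewal equation.** Fix $u\in\mathbb R$. Set $y_k=u_k-u$ and
$$F_k=\int(1-\eta_t)^k(c_0-\beta_u)\,dt,\qquad G_n(y)=\int(1-\eta_t)^n(\beta_{u+y}-\beta_u)\,dt,\qquad f_n=G_{n-1}-G_n .$$
Each $f_n$ and each $G_n$ is continuous, strictly increasing and zero at $0$. By (1) and dominated convergence, $\sum_{n\ge1}f_n(y)=G_0(y)=y$ and $F_k\to0$. Unrolling (13) gives
$$y_k=F_k+\sum_{n=1}^kf_n(y_{k-n}). \tag{15}$$

> **Lemma A.2.** Let $(y_k)$ solve (15) with any forcing sequence $F_k\to0$. Then
> $$\sum_{n=0}^kG_n(y_{k-n})=\sum_{j=0}^kF_j. \tag{16}$$
> If $(y_k)$ is bounded and $y^*$ is its upper or lower limit, there are $k_i\to\infty$ such that $y_{k_i-n}\to y^*$ for every fixed $n\ge0$.

*Proof.* Identity (16) holds for $k=0$, and the difference of its instances at $k$ and $k-1$ is (15).

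Let $|y_k|\le M$, let $y^*=\limsup y_k$, and choose $k_i$ with $y_{k_i}\to y^*$. Suppose that, for some $m\ge1$, a subsequence of $y_{k_i-m}$ tends to $y'<y^*$. The terms in (15) are dominated by the summable sequence $f_n(M)-f_n(-M)$. The reverse Fatou lemma gives
$$y^*\le f_m(y')+\sum_{n\ne m}f_n(y^*)<y^*,$$
a contradiction. The lower limit is treated in the same way. ∎

**Proof of Theorem 4.3(a).** The quantity $N_k=\int|c_k|/\eta_t\,dt$ is finite. Since $\int|\beta_u|=|u|$,
$$N_{k+1}\le N_k-\int|c_k|\,dt+|u_k|\le N_k .$$
Thus $|u_k|\le N_0$ for all $k$, and (14) gives the first claim.

The function $u\mapsto\int\beta_u/\eta_t\,dt$ is continuous and strictly increasing. It has the sign of $u$ and absolute value at least $|u|$. There is therefore a unique $u$ with
$$\sum_{j\ge0}F_j=\int\frac{c_0-\beta_u}{\eta_t}\,dt=0 .$$
Use this $u$ in (15), and let $y^*$ be the upper or lower limit of $y_k$. Since $\int dt/\eta_t<\infty$, dominated convergence applies to (16) along the subsequence of Lemma A.2. It yields
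$$\int\frac{\beta_{u+y^*}-\beta_u}{\eta_t}\,dt=0,$$
so $y^*=0$. Hence $u_k\to u$. For $c_0=b_s$, the equation defining $u$ is (4). ∎

**Proof of Theorem 4.3(b).** Let $M_n^0$ and $M_n^1$ be the integrals of $(1-\eta_t)^n$ over $(0,\frac12)$ and $(\frac12,1)$, and let $M_n=M_n^0+M_n^1$. For $0<y<1/\eta$,
$$M_n\ge\big(m_0(y/2)+m_1(y/2)\big)(1-\eta y/2)^n,\qquad\text{so}\qquad(1-\eta y)^n=o(M_n). \tag{17}$$
The density $\rho$ is bounded below on compact subsets of $(0,1)$. By (17), the probability measures $(1-\eta_t)^ndt/M_n$ therefore concentrate on $\{0,1\}$.

To find the weights of the two endpoints, use Fubini's theorem:
$$M_n^i=\int_0^{1/\eta}n\eta(1-\eta y)^{n-1}m_i(y)\,dy .$$
By (17), any range $y\ge y_0>0$ contributes $o(M_n)$. Hence $M_n^1/M_n^0\to\theta^2$.

Let $a=e^u$. The continuous function $c_0-\beta_u$ equals $-a$ at $t=0$ and $1/a$ at $t=1$. Consequently
$$\frac{F_n}{M_n}\longrightarrow\frac{\theta^2/a-a}{1+\theta^2}, \tag{18}$$
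where the limit is read as $1/a$ if $\theta=\infty$.

Suppose that $a>\theta$. By (18), $F_n<0$ for large $n$, so $N=\sum_n(F_n)_+$ is finite. Let $(x_k)$ solve (15) with forcing $(F_k)_+$. Induction gives $x_k\ge\max(y_k,0)$.

All terms on the left of (16) are nonnegative for $(x_k)$, so $x_k=G_0(x_k)\le N$. Let $x^*=\limsup x_k$. Lemma A.2 and Fatou's lemma give
$$\int\frac{\beta_{u+x^*}-\beta_u}{\eta_t}\,dt=\sum_{n\ge0}G_n(x^*)\le N .$$
If $x^*>0$, the numerator is bounded below by a positive constant on $[0,1]$, which contradicts $\int dt/\rho=\infty$. Thus $x^*=0$ and $\limsup u_k\le u$.

If $a<\theta$, then $F_n>0$ for large $n$. The same argument, with forcing $\min(F_k,0)$ and reversed inequalities, gives $\liminf u_k\ge u$.

Since $a>0$ was arbitrary, $e^{u_k}\to\theta$. This holds for both $u_k^-$ and $u_k^+$, so (14) completes the proof. ∎

**Proof of Corollary 4.4.** (i) The integral $\int t^{-\kappa}dt$ diverges exactly when $\kappa\ge1$. In that case $m_1(y)=0$ for small $y$, so $\theta=0$ and the variance tends to zero. For $\kappa<1$, Theorem 4.3(a) bounds $T_k'$ away from zero, and hence also the variance.

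If $p$ is symmetric about $\bar x$, the field $x\mapsto v_k(t,x+t\bar x)-\bar x$ is odd for $k=0$, and (2) preserves this property. Thus $T_k(0)=\bar x$ for all $k$, and $T_k'\to0$ gives $T_kz\to\bar x$.

(ii) Put $\xi=\log\frac t{1-t}$. As $|\xi|\to\infty$,
$$\log\rho=-\frac{(\xi-\mu)^2}{2\varsigma^2}+|\xi|+\text{const}+o(1).$$
So $\rho$ vanishes faster than any power at both endpoints, and $\int dt/\rho=\infty$. For small $y$, the set $\{\rho<y\}$ consists of two tails, $\xi<\xi_-$ and $\xi>\xi_+$. Completing the square gives
$$\xi_\pm=\mu\pm\Big(\varsigma^2+\varsigma\sqrt{2\log(1/y)}\Big)+o(1).$$
Therefore $m_1/m_0\sim e^{-\xi_+-\xi_-}\to e^{-2\mu}$, and $\theta=e^{-\mu}$. ∎

### A.4 Proof of Theorem 5.1

**(a)** If $\rho\equiv1$, equation (4) gives $u=\int b_s=\log s$, as required. If $\int dt/\rho=\infty$, the limiting slope $\theta$ does not depend on $s$, so it is wrong for some $s$.

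Suppose then that $1/\rho$ is integrable and that $u=\log s$ solves (4) for every $s>0$. The function
$$H(\zeta)=\int\frac{e^\zeta-1}{1-t+te^\zeta}\,\frac{dt}{\rho(t)}$$
is holomorphic for $|\mathrm{Im}\,\zeta|<\pi$. When $\mathrm{Re}\,a\ge0$, we have $|1-t+ta|\ge\min(1,|a|)/\sqrt2$. Hence
$$|H(\zeta)|\le Ce^{|\mathrm{Re}\,\zeta|}\qquad\text{for }|\mathrm{Im}\,\zeta|\le\pi/2. \tag{19}$$
The factorization $\sigma_s^2=(1-t+its)(1-t-its)$ gives
$$2b_s=\beta_{\log s+i\pi/2}+\beta_{\log s-i\pi/2}.$$
Our assumption therefore says that
$$H(\zeta+i\pi/2)-H(\zeta)=H(\zeta)-H(\zeta-i\pi/2)\qquad\text{for real }\zeta .$$

By the identity theorem, $J(\zeta)=H(\zeta+i\pi/2)-H(\zeta)$ extends to an entire function with period $i\pi/2$. Such a function is a Laurent series in $e^{4\zeta}$. By (19), $J=O(e^{|\mathrm{Re}\,\zeta|})$ on the period strip $-\pi/2\le\mathrm{Im}\,\zeta\le0$. Cauchy's estimates then force $J$ to be constant, say $J=i\pi c/2$.

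The function $H(\zeta)-c\zeta$ now has the same period and the same growth bound, so it is also constant. As $H(0)=0$, we get $H(\zeta)=c\zeta$.

Expanding this identity in powers of $e^\zeta-1$ gives $\int t^n\rho^{-1}dt=c/(n+1)$ for all $n\ge0$. Moments determine an integrable function on $[0,1]$. Thus $1/\rho$ is constant, and $\rho\equiv1$.

**(b)** For $\rho\equiv1$, choose $\chi$ and $g$ so that the limit in (3) exceeds $1-\delta/2$. Then take $h$ small, and apply Theorem 4.2 and the triangle inequality. The choice of $h$ is uniform over $\eta\le\frac12$.

For any other regular $\rho$, part (a) and Theorem 4.3 provide an $s$ whose limiting slope $a\in[0,\infty]$ differs from $s$. This limit does not depend on $\eta$ or $(\lambda_k)$. Take $p=\mathcal N(0,s^2I_d)$. Then $q_k=\mathcal N(0,a_k^2I_d)$, where $a_k\to a$ and $a_k$ does not depend on $d$.

Choose a threshold strictly between $s^2$ and $a^2$, and compare $\|x\|^2/d$ with it. For $d$ large, the law of large numbers shows that this test gives $\liminf_k\mathrm{TV}(q_k,p)\ge1-\delta$. ∎

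### A.5 Proof of Theorem 5.2

**Reduction.** In an eigenbasis of $\Sigma$, the matrix $B$ is initially diagonal, and (5) keeps it diagonal. Fix one coordinate, with coefficient $c(\tau,t)$. Put
$$a=\exp\int c\,dt,\qquad\ell=1-t+ta,\qquad r=c-\frac{a-1}{\ell}.$$
Then $a$ is the generated standard deviation, and $\int r\,dt=0$. Equation (5) becomes
$$\partial_\tau c=-M\ell^2r,\qquad M=\lambda+(1-\lambda)s^2/a^2,\qquad c(0,\cdot)=b_s .$$
The right side is locally Lipschitz in $c\in C[0,1]$.

We analyze the equation with $M=1$ and show that $s\le a<1$ throughout. This bounds $c$, so the solution is global. It also gives $s^2\le M\le1$ for any schedule. The general solution is therefore a time change, onto $[0,\infty)$, of the solution with $M=1$, and it has the same limit.

With $M=1$ and dots denoting $\partial_\tau$,
$$\dot a=-a\int\ell^2r\,dt,\qquad\dot r=-\ell^2r-\frac{\dot a}{\ell^2}. \tag{20}$$

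**Monotonicity.** The function $\psi=\ell^2r$ satisfies
$$\dot\psi=\Gamma\psi-\dot a,\qquad\Gamma=\frac{2t\dot a}{\ell}-\ell^2,\qquad\psi(0,t)=s\,\frac{t^2s^2-(1-t)^2}{t^2s^2+(1-t)^2}.$$
Its initial value is strictly increasing in $t$.

Suppose that $\dot a\ge0$ and $a\le1$ on $[0,\tau)$. Then $\Gamma$ is nondecreasing in $t$ there, and so is $E(\tau,t)=\int_0^\tau\Gamma\,d\tau'$. It follows that
$$e^{-E(\tau,t)}\psi(\tau,t)=\psi(0,t)-\int_0^\tau\dot a(\tau')\,e^{-E(\tau',t)}\,d\tau'$$
is strictly increasing in $t$. Since $\int r=0$, the function $r(\tau,\cdot)$ is negative before some $t_*\in(0,1)$ and positive after it. If $a(\tau)<1$, then $\ell$ is strictly decreasing in $t$, and
$$\dot a(\tau)=-a\int\big(\ell^2-\ell(t_*)^2\big)\,r\,dt>0 .$$
This argument includes $\tau=0$. Moreover,
$$|\dot a|=a\Big|\int(\ell^2-1)\,r\,dt\Big|\le2(1-a)\|r\|_\infty,$$
so $a$ cannot reach 1 in finite time. There is thus no first time at which $\dot a=0$ or $a=1$. Hence $a$ increases strictly to a limit $a_\infty\le1$.

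**Size of the bias.** Fix $\tau$, and let $\Lambda(t)=\int_0^\tau\ell^2\,d\tau'$, which is decreasing in $t$. Since $\dot a>0$, variation of constants in (20) gives
$$r(\tau,t)\ge r(0,t)\,e^{-\Lambda(t)}-\int_0^\tau\frac{\dot a}{\ell^2}\,d\tau' .$$
We have $r(0,\cdot)=-Q'$, where $Q=\log\big((1-t+ts)/\sigma_s\big)$ is nonnegative and vanishes at both endpoints. Integrate in $t$, using $\int r=0$ and $\int\ell^{-2}=1/a$:
$$\log\frac{a(\tau)}s\ge\int r(0,t)\,e^{-\Lambda}\,dt=\int Q\,(e^{-\Lambda})'\,dt .$$

Let $t_1=1/(1+2s)$ and $t_2=1/(1+s/2)$. On $[t_1,t_2]$ the ratio $(1-t)/(ts)$ lies in $[\frac12,2]$, so $Q\ge\log(3/\sqrt5)>0.29$.

Take $s\le0.1$ and $\tau=1/(4s^2)$. If $a(\tau)>1.1s$, we are done. Otherwise, throughout $[0,\tau]$ we have $\ell(t_1)\ge3s/(1+2s)\ge2.5s$ and $\ell(t_2)\le1.6s$. Therefore
$$\log\frac{a(\tau)}s\ge0.29\,\big(e^{-0.64}-e^{-1.5625}\big)>0.29\times0.31>\log1.09 .$$
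In both cases, $a_\infty\ge1.09\,s$. ∎
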